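# Coreset Size Determines Sample Complexity for Every Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many iid importance samples are needed to form a relative-error coreset for an arbitrary family of non-negative losses. Let $\mathrm{core}(\delta)$ be the worst-case size of the smallest $\delta$-coreset, however it is constructed. Up to polylogarithmic factors, a constant rescaling of $\varepsilon$, and an additive $\varepsilon^{-2}$, the answer is
$$\varepsilon^{-2}\sup_{\varepsilon\le\delta\le1}\delta^2\,\mathrm{core}(\delta).$$
The bound has no further dependence on the dimension or on the number of points, and it covers continuous distributions. The upper bound remains true when coresets are replaced by arbitrary sketches. It also extends to the maximum of a loss over $r$ points at a cost polylogarithmic in $r$, which gives dimension-free coresets for multiclass and robust classification.

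## 1. Introduction

A coreset replaces a data distribution by a few weighted points on which every model has nearly the same loss. Let $\mathcal F$ be a family of functions from $\mathcal X$ to $[0,\infty)$, one for each model, and write $Pf=\int f\,dP$. A finitely supported non-negative measure $\nu$ is an *$\varepsilon$-coreset* for $P$ if
$$|\nu f-Pf|\le\varepsilon\,Pf\qquad\text{for all } f\in\mathcal F .$$

The standard construction is importance sampling. One chooses a density $q$, draws $m$ independent points from $qP$, and gives each draw $x$ the weight $1/(mq(x))$.

The sensitivity framework [LS10, FL11, FSS20] bounds $m$ by roughly the total sensitivity times a VC-dimension. This product can be far too large. For regularized classification, with losses $\phi(\langle w,x\rangle)+\|w\|^2/k$, Alishahi and Phillips [AP24] replaced VC-dimension by Rademacher complexity and obtained the dimension-free bound $O(k^3/\varepsilon^2)$. A finer analysis gave $\widetilde O(k/\varepsilon^2)$ or $O(k^2/\varepsilon^2)$, depending on $\phi$ [AMOP26]. Regression and clustering have similar histories, each with its own density and its own analysis.

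These results leave a general question. *If small coresets exist, does independent sampling find them, and how many samples does it take?* We answer this for every family $\mathcal F$.

**Main Results.**

- We give nearly matching upper and lower bounds on the sample complexity in terms of the optimal coreset size alone. Table 1 compares this with earlier bounds.
- At constant accuracy, no coreset and no data structure beats iid sampling by more than a polylogarithmic factor, after a constant rescaling of the accuracy.
- Coreset bounds of the form $D/\varepsilon^2$ pass, up to logarithms, to unions of families, to sums over batches, and to maxima over groups of points.

**Table 1.** Here $S$ is total sensitivity, and $\mathrm{CL}$ is chain length, a lower bound on coreset size for Boolean families.

| Family | Construction | Size | Reference |
|---|---|---|---|
| finite VC-dimension | iid | $O(S\,\mathsf{VC}\log S/\varepsilon^2)$ | [FSS20] |
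| regularized classification | iid | $O(k^3/\varepsilon^2)$ | [AP24] |
| regularized classification | iid | $\widetilde O(k/\varepsilon^2)$ or $O(k^2/\varepsilon^2)$ | [AMOP26] |
| Boolean, on $n$ points | recursive | $O(\mathrm{CL}\log^6 n/\varepsilon^2)$ | [BG25] |
| **every family** | **iid** | $\widetilde O(\varepsilon^{-2}\sup_{\delta\ge c\varepsilon}\delta^2\mathrm{core}(\delta))$ | Theorem 1.1 |

### 1.1 Preliminaries

The letters $c,C$ denote positive absolute constants, and $\sigma_i$ denotes independent uniform signs. The notation $\widetilde O$ hides powers of the logarithm of its argument, and of $r$ when $r$ is present.

We take $\mathcal F$ to be a countable family of measurable functions. This loses nothing for finite inputs, or for the continuously parametrized examples below. We consider all probability measures $P$ with $Pf<\infty$ for every $f\in\mathcal F$.

**Coreset size.** $\mathrm{core}(\delta)$ is the least positive integer such that every finitely supported measure has a $\delta$-coreset on at most that many of its points.

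**Sample complexity.** $\mathrm{samp}(\varepsilon)$ is the least $m_0$ with the following property. Every $P$ has a density $q>0$ such that, for each $m\ge m_0$, importance sampling gives an $\varepsilon$-coreset with probability at least $0.99$.

**Sketch size.** Let $U$ be a list of $n$ points $x_a$ with weights $w_a>0$. Put $f_a=w_af(x_a)$, and $f(V)=\sum_{a\in V}f_a$ for $V\subseteq U$. A *$\delta$-sketch* assigns a label to every $V\subseteq U$ so that the label determines $f(V)$ within $\delta f(U)$, for all $f\in\mathcal F$. The decoder knows $U$ and has unlimited time.

We let $\mathrm{sk}(\delta)$ be the least positive integer $k$ such that every list has a $\delta$-sketch with at most $(10n/\delta)^k$ labels. Thus $\mathrm{sk}$ counts machine words.

Each of these quantities may be infinite. Finally, define
$$\Phi(\varepsilon)=\frac1{\varepsilon^2}\sup_{\varepsilon\le\delta\le1}\delta^2\mathrm{core}(\delta),\qquad \Phi^{\rm sk}(\varepsilon)=\frac1{\varepsilon^2}\sup_{\varepsilon\le\delta\le1}\delta^2\mathrm{sk}(\delta).$$
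Both are at least $\varepsilon^{-2}$. A subscript indicates the family when needed.

### 1.2 Our Contributions

**Theorem 1.1.** *For every family $\mathcal F$ and every $\varepsilon\in(0,1)$,*
$$c\,\Phi(\varepsilon)-\varepsilon^{-2}\ \le\ \mathrm{samp}(\varepsilon)\ \le\ C\,\Phi(c\varepsilon)\log^{16}\Phi(c\varepsilon).$$

For example, if $\mathrm{core}(\delta)=\Theta(D\delta^{-p})$ for all $\delta$ below a constant, then for small $\varepsilon$,
$$\mathrm{samp}(\varepsilon)+\varepsilon^{-2}=\widetilde\Theta\big(D\varepsilon^{-\max(p,2)}\big).$$
So the only polynomial advantage that another construction can have is an exponent of $1/\varepsilon$ below $2$.

The additive term is needed for $\mathcal F=\{1\}$. Some logarithmic factor is needed for indicators of points, by coupon collecting.

**Sketches and maxima.** The upper bound follows from a stronger statement. An *$r$-example* $z$ consists of $r$ points $x_l$ with weights $w_l>0$. Its loss is
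$$f(z)=\max_{l\le r}w_lf(x_l).$$
Ordinary points are the case $r=1$, $w_1=1$.

**Theorem 1.2.** *Let $\varepsilon,\beta\in(0,1)$, and suppose that $M=\Phi^{\rm sk}(c\varepsilon)$, computed for $\mathcal F$ on $\mathcal X$, is finite. Every distribution $P$ on $r$-examples has a density $q>0$ such that any number*
$$m\ge C\,M\log^{14}(rM)\,\big(\log^2(rM)+\log(1/\beta)\big)$$
*of iid importance samples forms an $\varepsilon$-coreset with probability at least $1-\beta$.*

**Connecting to sensitivity sampling.** The proof shows that $q$ is proportional to an upper bound on the sensitivity $\sup_f f/Pf$, with total $\widetilde O(\varepsilon^2M)$. Sensitivity sampling therefore attains Theorem 1.1 for every family, provided that this upper bound is chosen well.

The exact sensitivities can be a poor choice. Let $P$ be uniform on two disjoint sets $A,B$ of size $D$. Let $\mathcal F$ contain the indicators of the points of $A$, and all functions that vanish on $A$ and take values in $\{1,2\}$ on $B$. Then $\mathrm{core}\le2D$. A $0.1$-coreset must contain half of $B$, but a draw by exact sensitivities lands in $B$ with probability at most $2/D$. That rule needs $\Omega(D^2)$ draws.

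**Closure properties.** The next statements assume nothing about how the original coresets are built.

**Corollary 1.3.**

1. *The family $\mathcal F_1\cup\dots\cup\mathcal F_j$ has sample complexity $\widetilde O\big(\sum_i\Phi_{\mathcal F_i}(c\varepsilon)\big)$.*
2. *Suppose that an example is a finite weighted batch of points, of any size, and that its loss is the weighted sum over the batch. Then $\widetilde O(\Phi(c\varepsilon))$ sampled batches suffice.*

**Bounds for specific losses.** Table 2 applies Theorem 1.2 to four families. In the first two rows, the points lie in the Euclidean unit ball of any dimension. The last two rows recover known theorems [Lee23, JLS23, OST23] up to logarithms. For the last row, the only input is that a directed graph has at most $n^2$ arcs.

**Table 2.** Sample sizes for maxima of $r$ losses.

| Base loss | Base coreset size | Problem given by the maximum | Sample size |
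|---|---|---|---|
| logistic or sigmoid, plus $\lVert w\rVert^2/k$ | $\widetilde O(k/\delta^2)$ | worst margin over $r$ classes or perturbations | $\widetilde O(k/\varepsilon^2)$ |
| hinge, plus $\lVert w\rVert^2/k$ | $O(k^2/\delta^2)$ | multiclass or robust SVM | $\widetilde O(k^2/\varepsilon^2)$ |
| $(y_u-y_v)^2$, $y\in\mathbb R^n$ | $O(n/\delta^2)$ | spectral hypergraph sparsifier | $\widetilde O(n/\varepsilon^2)$ |
| $(y_u-y_v)_+^2$ | $n^2$ | directed hypergraph sparsifier | $\widetilde O(n^2/\varepsilon^2)$ |

## 2. Proofs of Main Results

### 2.1 Proof of Theorem 1.1

For a weighted list $U$, we use the seminorm
$$\|y\|_U=\sup_{f:\,f(U)>0}\frac{|\sum_a y_af_a|}{f(U)}.$$
The upper bound follows from Theorem 1.2 and the next lemma.

**Lemma 2.1.** *For $\delta\le1/2$, $\mathrm{sk}(2\delta)\le\mathrm{core}(\delta)$. Hence $\Phi^{\rm sk}(2\delta)\le\Phi(\delta)$.*

*Proof.* Let $k=\mathrm{core}(\delta)$. A coreset for $V\subseteq U$ is a $k$-sparse vector $y$ with $\|y-1_V\|_U\le\delta$, so $\|y\|_U\le2$. Such vectors lie in at most $n^k$ coordinate subspaces of dimension at most $k$. In each subspace, the ball of radius $2$ has a $\delta$-net of size $(5/\delta)^k$. Label $V$ by a net point near $y$. ∎

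For the lower bound, we amplify the sampling noise until it cancels many points.

**Lemma 2.2.** *Let $m=400(\mathrm{samp}(\varepsilon)+\varepsilon^{-2})<\infty$. A measure on $n$ points, with $C\le n\le m$, has a $9\varepsilon\sqrt{m/n}$-coreset on at most $199n/200$ of them.*

*Proof.* View the normalized measure as a list $U$. Draw a Poisson number of importance samples, with mean $m$. With probability at least $0.99$, this number lies in $(1\pm\varepsilon/2)m$.

The counts $K_i$ of the points are independent Poisson variables whose means $m_i$ sum to $m$. The vector $y_i=K_i/m_i-1$ satisfies $\|y\|_U\le3\varepsilon$ with probability at least $0.98$. At least $n/2$ indices have $m_i\le2m/n$, so one of two cases holds.

*Case 1: at least $n/4$ indices have $m_i\le1$.* Each has $K_i=0$ with probability at least $1/e$. By Chebyshev's inequality, at least $n/200$ of these counts vanish with probability at least $1/2$. Some outcome of the multipliers $1+y$ therefore works.

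*Case 2: at least $n/4$ indices have $1<m_i\le2m/n$.* Let $y'$ be an independent copy of $y$, and put $v=y-y'$. Its coordinates are independent and symmetric, and $\Pr(\|v\|_U>6\varepsilon)\le0.04$.

For these indices, $K_i-K_i'$ has second moment $2m_i$ and fourth moment $2m_i+12m_i^2\le14m_i^2$. By the Paley–Zygmund inequality, $|v_i|\ge\tau:=\sqrt{n/(2m)}$ with probability at least $1/14$. Hence $W=\{i:|v_i|\ge\tau\}$ has size at least $n/100$ with probability at least $1/2$.

By Markov's inequality, we can fix the magnitudes $|v_i|$ so that $|W|\ge n/100$ and the conditional probability of $\|v\|_U>6\varepsilon$ is at most $0.1$. Multiplying the terms of a Rademacher sum by numbers in $[0,1]$ at most doubles the tail probabilities of its norm [LT91, Theorem 4.4]. So some sign vector $\sigma_W$, supported on $W$, has $\|\sigma_W\|_U\le6\varepsilon/\tau$. One of the multiplier vectors $1\pm\sigma_W$ removes at least half of $W$. ∎

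Now fix $\delta\in[\varepsilon,1]$. If $\delta<4\varepsilon$, then $\delta^2\mathrm{core}(\delta)\le16\varepsilon^2\mathrm{samp}(\varepsilon)$.

Otherwise, start from an $\varepsilon$-coreset of size at most $m$. Apply Lemma 2.2 as long as more than $C'm\varepsilon^2/\delta^2$ points remain. The sizes decrease geometrically, so for a large constant $C'$ the errors of these steps sum to at most $\delta/4$. The total relative error is at most $e^{\delta/2}-1\le\delta$.

In both cases $\delta^2\mathrm{core}(\delta)\le C\varepsilon^2m$, which is the lower bound. ∎

### 2.2 Proof of Theorem 1.2

We first show that most of any finite list can be subsampled safely. We then turn this property of lists into one fixed distribution.

**Definition 2.3.** Given $r$-examples $z_1,\dots,z_N$, a set $L\subseteq[N]$ is *$(\eta,\kappa)$-light* if the following hold.

(a) $f(z_i)\le\kappa^2\sum_{j=1}^Nf(z_j)$ for all $i\in L$ and $f\in\mathcal F$.

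(b) For each $\alpha\in[0,1]^L$, with probability at least $1-N^{-2}$ over $\sigma$,
$$\sum_{i\in L}\alpha_i(\sigma_i-10\eta)f(z_i)\le\kappa\sum_{j=1}^Nf(z_j)\qquad\text{for all }f\in\mathcal F.$$

**Lemma 2.4.** *Let $0<\eta\le1/8$, and suppose that $\mathrm{sk}(\delta)\le D/\delta^2$ for $2^{-10}\eta\le\delta\le1$. Put*
$$\lambda=\log_2(2Nr/\eta),\qquad\kappa=C\sqrt{D\lambda^{12}/N}.$$
*If $\kappa<1$, every list of $N$ $r$-examples has an $(\eta,\kappa)$-light set of size at least $7N/8$.*

This is the main technical lemma, and it is proved in Appendix B.

Set $\eta=\varepsilon/400$ and $c=2^{-10}/400$. The hypothesis then holds with $D=(c\varepsilon)^2M$, and $1\le D\le\eta^2M$. Choose
$$N=\lceil CM\log^{14}(rM)\rceil,\qquad T=\lceil2\log_2N\rceil,$$
with $C$ large enough that
$$(T+1)\kappa\le\eta,\qquad\kappa^2N\ge1.\tag{1}$$

Multiplying the weights of an example by a positive number gives another example, so Lemma 2.4 also applies to weighted examples. We discard every $f$ with $Pf=0$, since it vanishes almost surely.

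**Lemma 2.5.** *The function $s=1+\sup_f f/Pf$ satisfies $S:=Ps\le3\kappa^2N\le N$.*

*Proof.* For a finite subfamily, let $s_0=\max_f f/Pf$ and $S_0=Ps_0<\infty$. Draw $z_1,\dots,z_N$ from $s_0P/S_0$, with weights $S_0/s_0(z_i)$.

Let $g_i=S_0f/(s_0Pf)$, where $f$ attains the maximum at $z_i$. Then $g_i(z_i)=S_0$, and $\mathbb E\,g_i(z_j)=1$ for $j\ne i$. Sum (a) over a light set and take expectations:
$$\tfrac78NS_0\le\kappa^2N(S_0+N).$$
Thus $S_0\le2\kappa^2N$. Monotone convergence and (1) finish the proof. ∎

Put $P'=sP/S$ and $\mathcal G=\{Sf/(sPf):f\in\mathcal F\}$. Every $g\in\mathcal G$ has $0\le g\le S$ and $P'g=1$. For a set $G$ of positive measure, define
$$R_n(G)=\mathbb E\sup_{g\in\mathcal G}\Big[\frac1n\sum_{i=1}^n(\sigma_i-12\eta)g(z_i)\Big]_+,\qquad z_i\sim P'(\cdot\mid G)\ \text{iid}.$$
This is non-increasing in $n$, by convexity, because an average is the mean of its leave-one-out averages.

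**Lemma 2.6.** *Let $n=\lceil CN\log N\rceil$. Every set $Z$ of positive measure has a subset $G$ with*
$$P'(G)\ge P'(Z)/2\qquad\text{and}\qquad P'(G)R_n(G)\le4\kappa+6/N.$$

*Proof.* Let $\mu=P'(\cdot\mid Z)$. Given $N$ examples with weights $S/s$, choose $L$ uniformly among their light sets of size at least $7N/8$. This rule is symmetric. It is also measurable, since (b) need only be checked for rational $\alpha$.

Let $p(z)$ be the probability that $1\in L$ when $z_1=z$ and the other examples are drawn from $\mu$. By symmetry, $\mu p\ge7/8$. Hence $G=\{z\in Z:p(z)\ge3/4\}$ has $\mu(G)\ge1/2$.

Draw $z_1,\dots,z_n$ from $\mu$. Let $I$ be a uniform $N$-subset of $[n]$, and let $L_I$ be its random light set. Put
$$\pi_i=\Pr(i\in L_I\mid i\in I,\ z_1,\dots,z_n).$$
Given $z_i$, this is a $U$-statistic of order $N-1$, with kernel in $[0,1]$ and mean $p(z_i)$. Hoeffding's inequality for $U$-statistics [Hoe63] gives
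$$\Pr\big(\pi_i\le p(z_i)-x\mid z_i\big)\le\exp\big(-2\lfloor (n-1)/(N-1)\rfloor x^2\big).$$
So, except with probability $N^{-2}$, we have $\pi_i\ge1/2$ whenever $z_i\in G$.

On this event, set $\alpha_i=1/(2\pi_i)$ if $z_i\in G$, and $\alpha_i=0$ otherwise. For all $g$,
$$\begin{aligned}
\sum_{z_i\in G}(\sigma_i-10\eta)g(z_i)&=\frac{2n}N\,\mathbb E_{I,L_I}\sum_{i\in L_I}\alpha_i(\sigma_i-10\eta)g(z_i)\\
&\le2\kappa\sum_{i=1}^ng(z_i)+2nS\,\Pr_{I,L_I}\big(\text{the inequality in (b) fails at }\sigma\big).
\end{aligned}$$
The last probability has mean at most $N^{-2}$ over $\sigma$. Including the exceptional event, and using $\kappa\le\eta$ and $S\le N$, we get
$$\mathbb E\sup_g\Big[\sum_{z_i\in G}(\sigma_i-12\eta)g(z_i)-2\kappa\sum_{z_i\notin G}g(z_i)\Big]_+\le\frac{3n}N.$$

Let $K$ be the number of draws in $G$. Condition on their positions, their values and the signs, and apply Jensen's inequality to the other draws. The second sum is replaced by $(n-K)\mu(g\mid G^c)$. The supremum of this over $g$ has expectation at most $n\sup_g\mu g\le n/P'(Z)$. Therefore
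$$\mathbb E[KR_K(G)]\le\frac{2\kappa n}{P'(Z)}+\frac{3n}N.$$
The left side is at least $R_n(G)\,\mathbb EK\ge nR_n(G)/2$, which proves the lemma. ∎

*Proof of Theorem 1.2.* Apply Lemma 2.6 to the whole space, remove the resulting set, and repeat, for at most $T$ rounds. The remainder has measure at most $N^{-2}$. It also satisfies $P'(G)R_n(G)\le4\kappa+6/N$, because $R_n\le S\le N$.

After discarding null sets, we have a partition $G_1,\dots,G_{T'}$ with $T'\le T+1$. Sample from
$$Q=\frac1{T'}\sum_{t=1}^{T'}P'(\cdot\mid G_t),$$
and let $q=dQ/dP$. The function $h=f/(qPf)$ equals $T'P'(G_t)g$ on $G_t$. Thus $Qh=1$, and by (1),
$$0\le h\le T'S\le3\eta^2N.$$
The relative error of the sample is $\Delta=\sup_h|\frac1m\sum_ih(z_i)-1|$.

Let $m\ge2T'n$, and let $m_t$ be the number of draws in $G_t$. A Chernoff bound gives $\Pr(m_t<n)\le N^{-2}$. Hence
$$\begin{aligned}
\mathbb E\sup_h\Big[\frac1m\sum_i(\sigma_i-12\eta)h(z_i)\Big]_+&\le\sum_tT'P'(G_t)\,\mathbb E\Big[\frac{m_t}mR_{m_t}(G_t)\Big]\\
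&\le T'(4\kappa+7/N)\le11\eta.
\end{aligned}$$
Symmetrization now gives
$$\mathbb E\Delta\le2\,\mathbb E\sup_h\Big|\frac1m\sum_i\sigma_ih(z_i)\Big|\le44\eta+24\eta(1+\mathbb E\Delta).$$
So $\mathbb E\Delta\le100\eta=\varepsilon/4$.

Both $|h-1|$ and $\operatorname{Var}h$ are at most $V=3\eta^2N$. Talagrand's inequality [Bou02] states that, with probability at least $1-\beta$,
$$\Delta\le2\,\mathbb E\Delta+C\sqrt{V\log(1/\beta)/m}+CV\log(1/\beta)/m.$$
This is at most $\varepsilon$ once $m\ge CN\log(1/\beta)$. Since $2T'n=O(N\log^2N)$, the theorem follows. ∎

### 2.3 Proof of Corollary 1.3 and the results in Table 2

For a union of families, concatenate their sketches. The sketch sizes add, so Theorem 1.2 and Lemma 2.1 give part 1.

For part 2, let $k=\mathrm{core}(\delta/6)$. In a list of $n$ batches, replace each batch by a $(\delta/6)$-coreset. By Lemma 2.1, the resulting list of at most $nk$ points has a $(\delta/3)$-sketch with $(30nk/\delta)^k$ labels. This is a $\delta$-sketch for sets of batches, and it uses $O(k\log 2k)$ words. Apply Theorem 1.2 with batches as the points.

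In Table 2, the first two base bounds are the uniform sampling bounds of [AMOP26]. Uniform weights preserve the regularizer, so these are coresets in our sense. The third is the graph sparsification theorem of [BSS12], and the fourth counts arcs. Each row then follows from Lemma 2.1 and Theorem 1.2.

A multiclass example $(x,y)$ consists of the points $x\otimes(e_y-e_l)/\sqrt2$ for $l\ne y$. A hyperedge consists of at most $n^2$ pairs of vertices, repeated if necessary. ∎

## 3. Conclusion

For every family of non-negative losses, the optimal coreset sizes determine the sample complexity of importance sampling, to the precision of Theorem 1.1. To prove a sampling bound, it is therefore enough to exhibit any small coreset or sketch.

The results concern the worst case over weighted inputs. The density depends on $P$, and we do not claim that it can always be computed efficiently. We have not optimized the power of the logarithm.

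## Appendix A. Related Works

Sensitivity sampling originates in [LS10, FL11]. The papers [AP24, AMOP26] analyze explicit densities for classification. For those losses, their bounds have fewer logarithms than ours and their densities are easy to compute.

For additive error, sample complexity is governed by scale-sensitive dimensions [ABCH97, MV03]. Relative error is harder because different functions can concentrate on different small parts of the data.

The closest results come from code sparsification. Brakensiek and Guruswami [BG25] characterize coreset size for Boolean families on $n$ points, up to a factor $O(\varepsilon^{-2}\log^6n)$. Lovett, Meka and Wang [LMW26] improve the dependence on $n$ for unweighted inputs. These constructions repeatedly set aside some points and subsample the rest, and Lemma 2.4 is a decomposition of that kind.

Khanna, Putterman and Sudan [KPS26] treat real-valued families on finite sets through approximately block-diagonal obstructions. The blocks in Section B.2 are in the same spirit. To our knowledge, their matching lower bound concerns unbiased randomized schemes. Our comparison is with arbitrary coresets and sketches, has the correct dependence on $\varepsilon$, and yields one iid distribution for inputs of any size.

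We borrow several techniques. Lemma B.1 uses the Rademacher–Menshov dyadic decomposition. Lemma B.3 is a form of the covering bound of [ABCH97], proved with Pajor's counting argument and the halving method of [AHHM21]. Section B.4 combines chaining on square roots, as in [Rud99], with Ossiander's adaptive truncation [Oss87]. The quantity $R_n$ is an offset Rademacher complexity, as in [LRS15].

## Appendix B. Main Tools

This appendix proves Lemma 2.4. Fix $N$ examples, and call their $Nr$ weighted points *coordinates*. Let $\mathcal C\subseteq\mathbb R_+^{Nr}$ be the convex cone generated by the vectors $(f_a)_a$ for $f\in\mathcal F$.

For $f\in\mathcal C$, let $f_i^*$ be its largest coordinate in example $i$. Put
$$\mathcal B=\Big\{f\in\mathcal C:\sum_if_i^*\le1\Big\}.$$
This set is convex and contains $0$.

### B.1 An Information Inequality

**Lemma B.1.** *Let $U=A_1\sqcup\dots\sqcup A_k$ be a set of coordinates that has a $\delta$-sketch with at most $e^b$ labels. Let $\sigma$ be uniform in $\{\pm1\}^U$.*

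*For each $j$, let $f^j,g^j\in\mathcal C$ and $\xi^j,\zeta^j\in\mathbb R^{A_{\ge j}}$ be functions of $\sigma_{A_j}$, where $A_{\ge j}=A_j\cup\dots\cup A_k$. Suppose that $f^j-g^j=\xi^j+\zeta^j$ on $A_{\ge j}$. Then*
$$\begin{aligned}
\sum_j\mathbb E\langle\sigma,f^j-g^j\rangle_{A_j}\le{}&4\delta\sum_j\mathbb E(f^j+g^j)(U)+\sum_j\mathbb E\|\zeta^j\|_1\\
&+(1+\log_2k)\Big(2b\sum_j\mathbb E\|\xi^j\|_2^2\Big)^{1/2}.
\end{aligned}$$

*Proof.* Let $\Lambda$ be the label of $\{a:\sigma_a=1\}$. Two sign vectors with the same label satisfy $|\langle\sigma-\sigma',f\rangle_U|\le4\delta f(U)$ for every generator $f$, and hence for every $f\in\mathcal C$. By averaging, the same holds with $\sigma'$ replaced by
$$Y^j=\mathbb E[\sigma\mid\Lambda,\sigma_{A_1},\dots,\sigma_{A_{j-1}}].$$

Apply this to $f^j$ and $g^j$. The vector $\sigma-Y^j$ vanishes on earlier blocks, and the signs on later blocks are independent of $f^j-g^j$. Therefore
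$$\mathbb E\langle\sigma,f^j-g^j\rangle_{A_j}\le4\delta\,\mathbb E(f^j+g^j)(U)+\mathbb E\langle Y^j,\xi^j+\zeta^j\rangle_{A_{\ge j}}.$$
Since $|Y^j_a|\le1$, the contribution of $\zeta^j$ is at most $\mathbb E\|\zeta^j\|_1$.

On mean-zero random variables, the maps $\Pi_j=\mathbb E[\,\cdot\mid\sigma_{A_j}]$ are orthogonal projections with mutually orthogonal ranges. In the term with $\xi^j$, we may replace $Y^j$ by $\Pi_jY^j$. By Cauchy–Schwarz, it remains to prove
$$\sum_l\sum_{a\in A_l}\sum_{j\le l}\|\Pi_jY_a^j\|_{L^2}^2\le2bJ^2,\qquad J=1+\lfloor\log_2k\rfloor.\tag{2}$$

Fix $a\in A_l$. The sequence $0,Y_a^1,\dots,Y_a^l$ is a martingale. For a dyadic interval $I\subseteq[l]$, let $X_I$ be its increment over $I$. Each $Y_a^j$ is a sum of at most $J$ such increments. There are at most $J$ interval lengths, and increments over different intervals of one length are orthogonal. Thus
$$\sum_{j\le l}\|\Pi_jY_a^j\|_{L^2}^2\le J\sum_I\sum_j\|\Pi_jX_I\|_{L^2}^2\le J\sum_I\|X_I\|_{L^2}^2\le J^2\|Y_a^l\|_{L^2}^2.$$

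A sign with mean $y$ has entropy at most $\ln2-y^2/2$. The chain rule and subadditivity of entropy give
$$|U|\ln2-b\le H(\sigma\mid\Lambda)\le\sum_l\sum_{a\in A_l}\Big(\ln2-\tfrac12\|Y_a^l\|_{L^2}^2\Big).$$
The last two displays imply (2). ∎

### B.2 Removing Shattered Blocks

We measure distances with the increasing function
$$\psi_\rho(u)=\eta^{-1}\ln\big(1+\eta\sqrt u/\rho\big).$$
A unit step in $\psi_\rho$ changes $\sqrt u$ by about $\rho$ when $u$ is small, and changes $u$ by a factor $1+\Theta(\eta)$ when $u$ is large. We use the scales $\rho_j=2^{-j}$ for $0\le j\le j_1$, where $\eta/(2N)<\rho_{j_1}\le\eta/N$.

If $u\le v$ and $x=\psi_\rho(v)-\psi_\rho(u)$, then
$$\sqrt v-\sqrt u=(\rho+\eta\sqrt v)\,\frac{1-e^{-\eta x}}\eta.$$
For $x\le2$, this gives
$$\sqrt v\ge\frac{x\rho}2,\qquad\frac x2(\rho\sqrt v+\eta v)\le v-u\le2x(\rho\sqrt v+\eta v).\tag{3}$$
For $u,v$ in either order with $|\psi_\rho(u)-\psi_\rho(v)|\le1$, it gives
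$$\rho+\eta\sqrt v\le2(\rho+\eta\sqrt u),\qquad|\sqrt v-\sqrt u|\le2(\rho+\eta\sqrt u).\tag{4}$$

Let $R$ be a set of examples. A *$(\rho,R)$-cell* is a subset of $\mathcal B$ obtained by confining $\psi_\rho(f_a)$, for each coordinate $a$ of $R$, to a closed interval of length $2$ in $[0,\infty)$. Cells are convex.

A set $A$ of coordinates of $R$ is *$(\rho,R)$-shattered* if there are a cell and thresholds with $\psi_\rho(v_a)-\psi_\rho(u_a)=1/2$ for which the following holds. For every $\sigma\in\{\pm1\}^A$, some $f$ in the cell has $f_a\ge v_a$ where $\sigma_a=1$, and $f_a\le u_a$ where $\sigma_a=-1$.

We may take all these inequalities to be equalities. To see this, treat the coordinates one at a time, and take convex combinations of two witnesses whose patterns differ only at the current coordinate. In particular, $\rho/4\le\sqrt{v_a}\le1$.

**Lemma B.2.** *There is $L\subseteq[N]$ with $|L|\ge7N/8$ such that, at every scale $\rho$, each $(\rho,L)$-shattered set has size at most $\theta/\rho^2$, where $\theta=CD\lambda^8/N$.*

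*Proof.* Let $t$ and $h$ be powers of two. Say that a shattered set has *type* $(\rho,t,h)$ if $t/2<\sqrt{v_a}\le t$ for all its coordinates, and it meets every example in $0$ or $h$ coordinates. There are $O(\lambda^3)$ types. By the pigeonhole principle, every shattered set $A$ contains a typed subset of size at least $c|A|/\lambda^2$.

Let $\theta_0=C'D\lambda^6/N$, and start with $R=[N]$. Suppose that some typed $(\rho,R)$-shattered set has size greater than $\theta_0/\rho^2$. Trim it, by dropping whole examples, to size $d$, the least multiple of $h$ greater than $\theta_0/\rho^2$. Call the result a *block*, and delete from $R$ the $d/h$ examples that it meets.

Repeat until no such set exists, and let $L$ be the final $R$. The bound on shattered sets then holds. It remains to count the deleted examples.

Fix a type, and let $A_1,\dots,A_k$ be its blocks in order of deletion. We claim that
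$$kd/h\le CD\lambda^3/\theta_0.\tag{5}$$
Summing (5) over types gives at most $N/8$ deletions when $C'$ is large.

*The witnesses.* Let $f^j$ and $g^j$ be the exact witnesses for the patterns $\sigma_{A_j}$ and $-\sigma_{A_j}$. They have the same distribution. Put $\gamma=\rho t+\eta t^2$. By (3), every gap $v_a-u_a$ lies in $[\gamma/16,\gamma]$. Hence
$$\langle\sigma,f^j-g^j\rangle_{A_j}\ge d\gamma/16,\qquad f^j(A_j)\le dt^2,\qquad f^j\Big(\bigcup_lA_l\Big)\le h.$$
The last inequality holds because $f^j\in\mathcal B$ and the blocks use disjoint examples. The all-positive witness also shows that $dt^2/h\le4$.

The cell of $A_j$ constrains every later block. On those blocks, (3) gives
$$|f_a^j-g_a^j|\le4\rho\sqrt{f_a^j+g_a^j}+4\eta(f_a^j+g_a^j).$$
There, split $f^j-g^j=\xi^j+\zeta^j$, with the two parts bounded by the two terms on the right. On $A_j$ itself, put the whole difference into $\xi^j$.

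*A random sublist.* Keep each block independently with probability $p=2^{-9}dt^2/h\le1$. Let $K$ be the number of kept blocks and $U$ their union. Put
$$\omega=\sum_{j\text{ kept}}\mathbb E_\sigma f^j(U\setminus A_j),\qquad n'=kpd.$$
Then $\mathbb E[Kd]=n'$ and $\mathbb E\,\omega\le kp^2h=2^{-9}n't^2$.

Choose
$$\delta=2^{-10}\gamma/t^2=2^{-10}(\rho/t+\eta)\in[2^{-10}\eta,1].$$
By hypothesis, $U$ has a $\delta$-sketch with at most $e^b$ labels, where $b=CD\lambda t^2/\rho^2$. Lemma B.1 gives
$$\frac{Kd\gamma}{16}\le8\delta(Kdt^2+\omega)+8\eta\omega+\lambda\sqrt{2b\,(Kd\gamma^2+32\rho^2\omega)}.$$
This also holds when $K=0$. Take expectations, using concavity of the square root, $\eta t^2\le\gamma$ and $\rho t\le\gamma$:
$$\frac{n'\gamma}{16}\le\frac{n'\gamma}{64}+\frac{n'\gamma}{64}+2\lambda\gamma\sqrt{bn'}.$$
Thus $n'\le C\lambda^2b$. Substituting for $n'$ and $b$ gives
$$kd/h\le CD\lambda^3/(d\rho^2).$$
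Since $d\rho^2>\theta_0$, this proves (5). ∎

### B.3 Splitting a Cell

**Lemma B.3.** *Suppose that all $(\rho,L)$-shattered sets have size at most $d$. Every subset $\mathcal H$ of a $(\rho,L)$-cell can be partitioned into at most $\exp(C\lfloor d\rfloor\lambda^2)$ parts, on each of which $\psi_\rho(f_a)$ varies by at most $1$ for every coordinate $a$ of $L$.*

*Proof.* Divide each interval defining the cell into four intervals of length $1/2$, called *tests*. A vector is *low* on a test at coordinate $a$ if $\psi_\rho(f_a)$ is at most the left endpoint. It is *high* if $\psi_\rho(f_a)$ is at least the right endpoint.

Let $\mathrm{sh}(\mathcal H)$ count the sets of tests, on distinct coordinates, on which $\mathcal H$ realizes every low/high pattern. The empty set counts when $\mathcal H\ne\emptyset$. Then $\mathrm{sh}(\mathcal H)\le(4Nr+1)^{\lfloor d\rfloor}$.

The low and high subfamilies for any test satisfy
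$$\mathrm{sh}(\mathcal H^-)+\mathrm{sh}(\mathcal H^+)\le\mathrm{sh}(\mathcal H).$$
Indeed, a set counted for either subfamily is counted for $\mathcal H$. A set counted for both has no test on the current coordinate. Adding the current test to it gives a set counted for $\mathcal H$ and for neither subfamily.

Given $f\in\mathcal H$, scan the tests in a fixed order, maintaining a family that starts as $\mathcal H$. At each test, select the side of the current family with smaller $\mathrm{sh}$, preferring low in a tie. If $f$ is on that side, record the test and restrict the family to that side. Otherwise do nothing.

The family always contains $f$, and each recorded test at least halves $\mathrm{sh}$. So at most $\lfloor d\rfloor\log_2(4Nr+1)$ tests are recorded. Partitioning $\mathcal H$ by the list of recorded tests gives the stated number of parts.

Two vectors with the same list pass through the same families, so they are never on opposite sides of a test. Their $\psi_\rho$-values therefore differ by at most $1$ in every coordinate. ∎

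### B.4 Proof of Lemma 2.4

Take $L$ and $\theta$ from Lemma B.2. We may choose the constants so that $1/N\le\theta\le\kappa^2/16$. By homogeneity, it suffices to consider $f\in\mathcal B$, with right sides $\kappa^2$ in (a) and $\kappa$ in (b).

*Nested partitions.* Since $\psi_1(u)\le\sqrt u$, the set $\mathcal B$ is a $(1,L)$-cell. Halving $\rho$ at most doubles differences of $\psi_\rho$. Repeated use of Lemma B.3 therefore gives nested partitions $\mathcal P_j$ of $\mathcal B$ with
$$\ln|\mathcal P_j|\le C\lambda^2\theta/\rho_j^2.\tag{6}$$
On each part, $\psi_{\rho_j}(f_a)$ varies by at most $1$ for every coordinate $a$ of $L$. Since $\psi_{\rho_j}$ is increasing, the same holds for $\psi_{\rho_j}(f_i^*)$ when $i\in L$.

*Property (a).* Let $j_0<j_1$ be the last index with $\rho_{j_0}^2>\theta$. At this and all coarser scales, no non-empty set is shattered, so $\mathcal P_{j_0}=\{\mathcal B\}$. Comparing $f$ with $0$ in (4) gives
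$$f_i^*\le4\rho_{j_0}^2\le16\theta\le\kappa^2\qquad(i\in L).$$

*Property (b).* Choose a representative in every part, using $0$ at level $j_0$. For $f\in\mathcal B$, let $y^j=g^*$, where $g$ represents the part of $\mathcal P_j$ containing $f$.

For $i\in L$, let $\tau_i$ be the first $j\in[j_0,j_1]$ with $\eta\sqrt{y_i^j}\ge3\rho_j$. If there is none, let $\tau_i=j_1$. Define the links
$$\ell_i^j=(y_i^{j+1}-y_i^j)\,\mathbf 1[j<\tau_i],\qquad j_0\le j<j_1.$$
Then $\sum_j\ell_i^j=y_i^{\tau_i}$. Because the partitions are nested, $\ell^j$ depends only on the part of $\mathcal P_{j+1}$ containing $f$.

For $j<\tau_i$, (4) gives $\big|\sqrt{y_i^{j+1}}-\sqrt{y_i^j}\big|\le8\rho_j$. Both $y^j$ and $y^{j+1}$ have sum at most $1$, so
$$\|\ell^j\|_2\le16\rho_j.\tag{7}$$

We next bound the residual. Write $\rho=\rho_{\tau_i}$.

- If $\rho\le\eta\sqrt{f_i^*}$, then (4) gives $|f_i^*-y_i^{\tau_i}|\le10\eta f_i^*$. By the first inequality in (4), this case applies whenever the stopping condition was met.
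- Otherwise $\rho=\rho_{j_1}\le\eta/N$, and (4) gives $|f_i^*-y_i^{\tau_i}|\le10\rho^2/\eta\le2/N^2$.

For fixed $\alpha\in[0,1]^L$, it follows that
$$\sum_{i\in L}\alpha_i(\sigma_i-10\eta)f_i^*\le\frac2N+\sum_{j=j_0}^{j_1-1}\sum_{i\in L}\alpha_i\sigma_i\ell_i^j.$$
Apply Hoeffding's inequality with (7), and take a union bound over all links using (6). With probability at least $1-N^{-2}$, simultaneously for all $f\in\mathcal B$, the right side is at most
$$\frac2N+\sum_{j=j_0}^{j_1-1}16\rho_j\sqrt{2\ln\big(j_1N^2|\mathcal P_{j+1}|\big)}\ \le\ C\lambda^2\sqrt\theta\ \le\ \kappa.$$
Here we used $j_1=O(\lambda)$ and $\sum_{j\ge j_0}\rho_j\le4\sqrt\theta$. This proves (b). ∎
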